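# On the number of variables in exact tests for linear systems with strict inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goberna, Jornet and Rodríguez examine the consistency of an arbitrary system of weak and strict linear inequalities in $\mathbb R^n$ through an auxiliary problem with $n+1$ variables, which leaves one case undecided. We study the auxiliary problems built in the same way, each inequality contributing constraints that depend only on its own type and coefficients. We call such a problem exact if, for every consistent system, it is solvable and each of its optimal solutions yields a solution of the system. We construct an exact, always solvable, linear semi-infinite problem with $(n+1)(n+2)/2$ variables. We prove that no such problem with coefficients affine in the data has fewer. Exact problems with biconvex constraints need at least $n(n+1)/2$ variables. For exact semialgebraic problems, convex or not, the least number is $\lfloor (n+2)^2/4\rfloor$. With a random objective, $2n+1$ variables suffice with probability one for each given system.

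## 1. INTRODUCTION

Consider a system in $\mathbb R^n$ of the form
$$\sigma=\{a_t'x\ge b_t,\ t\in W;\ a_t'x>b_t,\ t\in S\},\tag{1.1}$$
where $W$ and $S$ are disjoint and $T=W\cup S$ may be infinite. Let $F$ be its solution set, and let $\overline F$ be the solution set of the relaxed system, in which all the inequalities are weak.

To decide whether $F\ne\emptyset$, and to find a point of $F$, Goberna, Jornet and Rodríguez [6] use the linear semi-infinite programming (LSIP) problem
$$(P_\sigma)\qquad \text{Inf } x_{n+1}\quad\text{s.t.}\quad a_t'x+x_{n+1}\ge b_t,\ t\in S;\quad a_t'x\ge b_t,\ t\in W.$$
Their Proposition 2.2 gives the answer unless the value of $(P_\sigma)$ is zero and is attained.

**EXAMPLE 1.1.** Let $\sigma=\{x_1>0;\ x_2>-t,\ -x_2>-t,\ t>0\}$, so that $F=\,]0,+\infty[\,\times\{0\}$. The feasible set of $(P_\sigma)$ is given by $x_3\ge\max\{-x_1,|x_2|\}$. The origin is optimal but gives no solution of $\sigma$. Adding $x_2>0$ makes $\sigma$ inconsistent and leaves this feasible set unchanged.

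We ask whether a better auxiliary problem can remove the undecided case, and how many variables it must have.

Consistency was later characterized by means of evenly convex hulls (see [7] and the monograph [4]). For finite systems, Freund, Roundy and Todd [5] find a relative interior point of $\overline F$ with one linear program, which has a homogenizing variable and an additional variable for each inequality. Mehdiloozad, Tone, Askarpour and Ahmadi [8] use one convex program to find a point of a nonnegative convex set with as many positive coordinates as possible. This covers finitely many strict inequalities. Sremac, Woerdeman and Wolkowicz [10] reach the relative interior of a spectrahedron through a parametric problem. We know of no earlier single problem that works for arbitrary $S$, and of no lower bound on the size of such a problem.

To state a lower bound we need a model. Write $\hat x=(x,1)$, and call $r_t=(a_t,-b_t)$ the *row* of index $t$, so that $r_t'\hat x=a_t'x-b_t$. A *test with $N$ variables* consists of the following data, fixed before $\sigma$ is known:

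- a closed set $Z_0\subset\mathbb R^N$;
- closed sets $Z_W(r),Z_S(r)\subset\mathbb R^N$ for each $r\in\mathbb R^{n+1}$;
- mappings $f:Z_0\to\mathbb R$ and $\xi:Z_0\to\mathbb R^n$.

The test associates with $\sigma$ the problem
$$(Q_\sigma)\qquad\text{Inf } f(z)\quad\text{s.t.}\quad z\in Z(\sigma):=Z_0\cap\bigcap_{t\in W}Z_W(r_t)\cap\bigcap_{t\in S}Z_S(r_t).$$
It *succeeds* on a consistent $\sigma$ if $(Q_\sigma)$ is solvable and $\xi(z)\in F$ for every optimal $z$. It is *exact* if it succeeds on all consistent systems. It is *total* if $(Q_\sigma)$ is solvable for all systems, consistent or not. An exact test leaves no undecided case: $\sigma$ is consistent if and only if $(Q_\sigma)$ is solvable and the point $\xi(z)$, for any one optimal $z$, satisfies $\sigma$.

We consider three classes of tests.

- A test is *linear* if $Z_0$ is convex, $f$ is linear, and each of the families $Z_W$, $Z_S$ has the form
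$$\{z\in\mathbb R^N\mid r'Y_j(z)\ge\gamma_j(z),\ j\in J\},\tag{1.2}$$
with $J$ arbitrary and $Y_j:\mathbb R^N\to\mathbb R^{n+1}$, $\gamma_j:\mathbb R^N\to\mathbb R$ affine. Then $(Q_\sigma)$ is an LSIP problem whose coefficients are affine in the rows. The problem $(P_\sigma)$ is of this kind.
- A test is *biconvex* if $Z_0$ is convex and each of the relations $z\in Z_W(r)$, $z\in Z_S(r)$ defines a closed convex set in $z$ for fixed $r$, and in $r$ for fixed $z$. Linear tests are biconvex.
- A test is *semialgebraic* if $Z_0$, $f$, $\xi$ and these two relations are semialgebraic. No convexity is required.

Section 2 constructs an exact total linear test, and Sections 3 to 5 give lower bounds for the three classes. Section 6 treats random linear tests that succeed almost surely on each consistent system. The results are as follows.

| Tests | Variables needed | Variables sufficient |
|---|---|---|
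| exact, total, linear | $(n+1)(n+2)/2$ | $(n+1)(n+2)/2$ |
| exact, linear | $(n+1)(n+2)/2-1$ | $(n+1)(n+2)/2$ |
| exact, biconvex | $n(n+1)/2$ | $(n+1)(n+2)/2$ |
| exact, semialgebraic | $\lfloor (n+2)^2/4\rfloor$ | $\lfloor (n+2)^2/4\rfloor$ |
| random, linear | $2n$ | $2n+1$ |

These results count variables. They say nothing about running times or rounding errors.

Our notation for convex sets is that of [6]. In particular, $\operatorname{rint}$ and $\operatorname{rbd}$ denote the relative interior and boundary, and $K^o$ is the positive polar of a cone $K$. For a compact convex set $D\subset\mathbb R^n$ we put $\hat D=\operatorname{cone}\{\hat x\mid x\in D\}$, which is $\{0_{n+1}\}$ if $D=\emptyset$. For an affine manifold $M$ we put $V_M=\operatorname{span}\{\hat x\mid x\in M\}$. We say that $z$ is *optimal for* $\sigma$ if it is an optimal solution of $(Q_\sigma)$.

We first show that the final substitution of $\xi(z)$ into $\sigma$ cannot be avoided. For no test does the feasible set of $(Q_\sigma)$ determine whether $\sigma$ is consistent.

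**PROPOSITION 1.1.** For every test there are a consistent system and an inconsistent system with the same set $Z(\sigma)$.

**Proof.** For $\alpha\in\mathbb R$, the system $\sigma_\alpha=\{x_1>\beta,\ \beta<\alpha;\ -x_1>-\beta,\ \beta>\alpha\}$ is consistent. It becomes inconsistent when we add $x_1>\alpha$, whose row we call $r^\alpha$. It suffices to find $\alpha$ with $Z(\sigma_\alpha)\subset Z_S(r^\alpha)$.

If this inclusion fails, some member $O$ of a fixed countable base of $\mathbb R^N$ meets $Z(\sigma_\alpha)$ and misses the closed set $Z_S(r^\alpha)$. For $\beta>\alpha$, the row $r^\alpha$ occurs in $\sigma_\beta$, so that $O$ misses $Z(\sigma_\beta)$. Hence $\alpha=\max\{\beta\mid O\cap Z(\sigma_\beta)\neq\emptyset\}$ is determined by $O$. The inclusion therefore fails for at most countably many $\alpha$. ∎

## 2. AN EXACT TEST

Let $z=(\lambda,y,U)$, where $\lambda\in\mathbb R$, $y\in\mathbb R^n$, and $U$ is a lower triangular $n\times n$ matrix with columns $u^1,\dots,u^n$. Thus $z$ has $(n+1)(n+2)/2$ coordinates. The homogenizing variable $\lambda$ plays the same role as in [5]. Consider the problem
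$$\begin{aligned}\text{Inf }-\lambda\quad\text{s.t.}\quad&a_t'(y\pm u^i)\ge\lambda b_t,\quad t\in T,\ i=1,\dots,n,\\ &\lambda\ge0,\quad u^i_i\ge0\ \ (i=1,\dots,n),\quad \|z\|\le1+\sum_{i=1}^n\sqrt{u_i^i}.\end{aligned}\tag{2.1}$$
The second line defines a compact convex set $Z_0$. Put $\xi(z)=y/\lambda$ if $\lambda>0$, and $\xi(z)=0_n$ otherwise. This is a linear test.

**PROPOSITION 2.1.** Problem (2.1) is solvable for every $\sigma$, and each optimal solution $z$ satisfies the following statements.

(i) $\lambda>0$ if and only if $\overline F\ne\emptyset$.

(ii) If $\lambda>0$, then $\xi(z)\in\operatorname{rint}\overline F$.

Consequently, the test is exact and total.

**Proof.** The feasible set is compact and contains the origin, so the problem is solvable.

(i) If $\lambda>0$, then $y/\lambda\in\overline F$. Conversely, if $x\in\overline F$, then $(\varepsilon,\varepsilon x,0)$ is feasible for small $\varepsilon>0$.

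(ii) Let $x=y/\lambda$ and let $L$ be the linear subspace parallel to $\operatorname{aff}\overline F$. Since $x\pm u^i/\lambda\in\overline F$, every $u^i$ lies in $L$. Let $I$ be the set of indices $i$ such that some vector of $L$ has its first nonzero coordinate in position $i$. Reduction to echelon form gives $|I|=\dim L$.

Suppose that $u_i^i=0$ for some $i\in I$. Take $x^0\in\operatorname{rint}\overline F$. Take also $v\in L$ whose first nonzero coordinate is $v_i>0$, so short that $x^0\pm v\in\overline F$. Let $z^0=(1,x^0,U^0)$, where $U^0$ has $v$ as its $i$-th column and zeros elsewhere.

For $\varepsilon>0$, the point $z+\varepsilon z^0$ satisfies all the homogeneous constraints of (2.1). In the remaining constraint, the left side grows by at most $\varepsilon\|z^0\|$, while the right side grows by $\sqrt{\varepsilon v_i}$. So this point is feasible for small $\varepsilon$. Its first coordinate is $\lambda+\varepsilon$, which contradicts optimality.

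Hence $u^i_i>0$ for all $i\in I$, and $\{u^i,\ i\in I\}$ is a basis of $L$. As $x\pm u^i/\lambda\in\overline F$, we get $x\in\operatorname{rint}\overline F$.

Finally, if $F\neq\emptyset$, then $\overline F=\operatorname{cl}F$ (Proposition 1.1 in [6]), so that $\operatorname{rint}\overline F=\operatorname{rint}F\subset F$. ∎

**EXAMPLE 1.1 (revisited).** Here the first line of (2.1) reduces to $y_2=u^1_2=u^2_2=0$ and $y_1\ge u_1^1$. Every optimal solution has $u_1^1>0$, so that $y/\lambda\in F$.

**REMARK 2.1.** Two LSIP problems suffice to minimize $c'x$ on $F$, the problem of Section 5 in [6]. The first computes $v=\inf\{c'x\mid x\in\overline F\}$. If $v$ is infinite, there is no minimizer. Otherwise (2.1), applied to $\sigma\cup\{-c'x\ge-v\}$, returns a minimizer whenever one exists.

## 3. BICONVEX TESTS

For a non-empty compact convex set $D\subset\mathbb R^n$, let $\sigma_D$ consist of all the strict inequalities that hold on $\operatorname{rint}D$. Its solution set is $\operatorname{rint}D$, by Theorem 11.2 in [9]. Its rows form a dense subset of $\hat D^o$ which is invariant under multiplication by positive scalars. We write $Z(D)$ for $Z(\sigma_D)$.

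Fix a biconvex test. For $z\in Z_0$, the set
$$R(z)=\{r\in\mathbb R^{n+1}\mid z\in Z_S(sr)\text{ for all }s>0\}$$
is either empty or a closed convex cone. Let $Z_1=\{z\in Z_0\mid R(z)\ne\emptyset\}$, and put $K(z)=R(z)^o$ for $z\in Z_1$. A point $z\in Z_0$ lies in $Z(D)$ if and only if $\hat D^o\subset R(z)$. Taking polars,
$$Z(D)=\{z\in Z_1\mid K(z)\subset\hat D\}.\tag{3.1}$$
In particular, $Z(D)$ increases with $D$. Therefore, for non-empty compact convex sets $E\subset D$,
$$z\text{ optimal for }\sigma_D\ \text{ and }\ K(z)\subset\hat E\quad\Longrightarrow\quad z\text{ optimal for }\sigma_E.\tag{3.2}$$

An exact test is only asked for a point of $\operatorname{rint}D$. The next result shows that its optimal solutions must nevertheless determine the whole affine hull of $D$.

**PROPOSITION 3.1.** For every exact biconvex test there is a point $p_0\in\mathbb R^n$ with the following property: if $D\ne\{p_0\}$ and $z$ is optimal for $\sigma_D$, then $\operatorname{span}K(z)=\operatorname{span}\hat D$.

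**Proof.** Let $z$ be optimal for $\sigma_D$. By (3.1), $K(z)=\hat E$ for a compact convex set $E\subset D$, possibly empty.

Suppose first that $\dim D\ge1$. If $E=\emptyset$, then (3.2) shows that $z$ is optimal for $\sigma_{\{p\}}$ for all $p\in D$. This gives $\xi(z)=p$ for all $p\in D$, which is impossible. If $E\ne\emptyset$ and $\dim E<\dim D$, take $p\in D\setminus\operatorname{aff}E$ and put $E_1=\operatorname{conv}(E\cup\{p\})$. Then $z$ is optimal for both $\sigma_E$ and $\sigma_{E_1}$, so that $\xi(z)\in\operatorname{rint}E\cap\operatorname{rint}E_1$. This set is empty. Hence $\dim E=\dim D$.

If $D=\{p\}$, the conclusion can fail only when $K(z)=\{0_{n+1}\}$. Suppose that this happens for $p$ and $q$, with optimal solutions $z^p$ and $z^q$. Each of them is feasible for both problems, so that $f(z^p)=f(z^q)$. Then $z^p$ is optimal for both, and $p=\xi(z^p)=q$. ∎

We shall use a set-valued form of the Borsuk–Ulam theorem: *if a mapping $C$ from the sphere $\mathbb S^m$ to the non-empty convex subsets of $\mathbb R^m$ has compact graph, then $C(s)\cap C(-s)\ne\emptyset$ for some $s$.* Indeed, by Cellina's theorem [1], every neighborhood of the graph of $C$ contains the graph of a continuous mapping $\mathbb S^m\to\mathbb R^m$. One applies the ordinary Borsuk–Ulam theorem to these mappings and passes to the limit.

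**PROPOSITION 3.2.** Every exact biconvex test has $N\ge n(n+1)/2$ variables.

**Proof.** First, the mapping $D\mapsto Z(D)$ has closed graph for the Hausdorff metric. Indeed, let $D_i\to D$ and $z^i\to z$, with $z^i\in Z(D_i)$. If $r'\hat x>0$ on $D$, the same holds on $D_i$ for large $i$, so that $z\in Z_S(r)$. Such rows are dense in $\hat D^o$ and invariant under positive scaling. Hence $\hat D^o\subset R(z)$, that is, $z\in Z(D)$.

Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$. We prove by induction on $k$ that
$$\dim Z(M\cap\mathbb B)\ge k(k+1)/2$$
for every $k$-dimensional affine manifold $M$ meeting $\operatorname{int}\mathbb B$. The case $k=n$ gives the result. For $k=0$, the set is non-empty by exactness.

Let $k\ge1$ and $d=(k-1)k/2$, and identify $\operatorname{aff}Z(M\cap\mathbb B)$ with $\mathbb R^e$. We must show that $e\ge d+k$. The set
$$\Delta=\{z\in Z(M\cap\mathbb B)\mid\dim K(z)\le k-1\}$$
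is closed. For $k=1$ it equals $Z_0\cap\bigcap_rZ_S(r)$. For $k\ge2$ it is the union of the sets $Z(E)$, where $E$ runs over the non-empty compact convex subsets of $M\cap\mathbb B$ of dimension at most $k-2$. These sets $E$ form a compact family, so the closed graph property applies.

Let $\mathcal H$ be the set of hyperplanes of $M$ that meet $\operatorname{int}\mathbb B$ and differ from $\{p_0\}$. It is a $k$-dimensional manifold, on which $H\cap\mathbb B$ depends continuously on $H$. Put $Z_H=Z(H\cap\mathbb B)$. Proposition 3.1 gives $Z_H\not\subset\Delta$, while (3.1) gives
$$Z_{H_1}\cap Z_{H_2}\subset\Delta\quad\text{if }H_1\ne H_2.\tag{3.3}$$

Given $H\in\mathcal H$, choose a closed box in $\mathbb R^e$, with rational vertices and edges parallel to the axes, which misses $\Delta$ and whose interior meets $Z_H$. Its intersection with $Z_H$ is convex and, by induction, has dimension at least $d$. So the projection of this intersection onto some $d$ coordinates has interior points. Fixing these coordinates at suitable rational values, we obtain a rational box of dimension $e-d$ which meets $Z_H$ and misses $\Delta$.

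There are countably many such boxes, and for each of them the set of $H$ for which $Z_H$ meets it is closed in $\mathcal H$. By Baire's theorem, one such box $\Pi$ meets $Z_H$ for all $H$ in a non-empty open set $\Omega\subset\mathcal H$. On $\Omega$, the mapping $H\mapsto Z_H\cap\Pi$ has closed graph and non-empty convex values in the compact set $\Pi$. These values are pairwise disjoint, by (3.3). Since $\Omega$ contains a copy of $\mathbb S^{k-1}$, the Borsuk–Ulam theorem excludes $\dim\Pi\le k-1$. Hence $e-d\ge k$. ∎

## 4. LINEAR TESTS

In this section and the next we use the following facts on semialgebraic sets (see Chapters 2 to 4 and 6 of [2]).

(a) Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Any finite family of semialgebraic sets admits an adapted cell decomposition. Taking the closure preserves dimension.

(b) If $g$ is a semialgebraic mapping on $X$ and $d\ge0$, the set $P$ of points whose fiber has dimension at least $d$ is semialgebraic. If $P\neq\emptyset$, then $\dim X\ge d+\dim P$.

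(c) A semialgebraic set-valued mapping with non-empty values on an open set has a semialgebraic selection, which is continuous on a dense open semialgebraic subset.

Fix a linear test, with $Z_S$ given by (1.2). Then
$$Z_1=\{z\in Z_0\mid\gamma_j(z)\le0,\ j\in J\},\qquad K(z)=\operatorname{cl}\operatorname{cone}\{Y_j(z),\ j\in J\}.$$
For every $z\in\mathbb R^N$, put $V(z)=\operatorname{span}\{Y_j(z),\ j\in J\}$. Finitely many of the affine mappings $Y_j$ span all the others. Hence $V(z)$ is the column space of a finite matrix $Y(z)$ whose entries are affine in $z$.

A subspace $V\subset\mathbb R^{n+1}$ is *attained* if $V=V(z)$ for some $z$. We put $A(V)=\{z\in\mathbb R^N\mid V(z)\subset V\}$, which is either empty or an affine manifold.

**PROPOSITION 4.1.** Let $\dim V=m$, $1\le l\le m$ and $d\ge0$. Let $G$ be the Grassmannian of $l$-dimensional subspaces of $V$. Assume that the attained subspaces $V_1\in G$ with $\dim A(V_1)\ge d$ are dense in $G$. Then
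$$\dim A(V)\ge d+l(m-l),$$
and the inequality is strict if $V$ is attained and $l<m$.

**Proof.** Identify subspaces with their orthogonal projectors. Then $z\mapsto V(z)$ is a semialgebraic mapping from $X=\{z\in A(V)\mid\operatorname{rank}Y(z)=l\}$ to $G$. The fiber over an attained $V_1$ is a non-empty relatively open subset of $A(V_1)$. So the points whose fiber has dimension at least $d$ form a dense semialgebraic subset of $G$, which has dimension $l(m-l)$. By (b), $\dim X\ge d+l(m-l)$.

If $V$ is attained and $l<m$, some minor of $Y(z)$ of order $m$ vanishes on $X$ without vanishing identically on $A(V)$. Then $\dim X<\dim A(V)$. ∎

**PROPOSITION 4.2.** Every exact linear test has $N\ge(n+1)(n+2)/2-1$ variables. If it is also total, then $N\ge(n+1)(n+2)/2$. Thus (2.1) has the least number of variables among the exact total linear tests.

**Proof.** Let $\delta=1$ if the test is total and $\delta=0$ otherwise. By Proposition 3.1, $V_M$ is attained for every non-empty affine manifold $M\ne\{p_0\}$. We show that
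$$\dim A(V_M)\ge k(k+3)/2+\delta\tag{4.1}$$
for all such $M$, by induction on $k=\dim M$.

Let $k=0$. Then $A(V_M)$ contains a point $z$ with $V(z)=V_M$, which settles the case $\delta=0$. If the test is total, take a feasible point $z^0$ for the system of all strict inequalities. Then $R(z^0)=\mathbb R^{n+1}$, so that $V(z^0)=\{0_{n+1}\}$. Thus $z^0$ is a second point of $A(V_M)$, and (4.1) holds.

Let $k\ge1$. With at most two exceptions, the $k$-dimensional subspaces of $V_M$ have the form $V_H$, where $H\ne\{p_0\}$ is a hyperplane of $M$. Proposition 4.1, with $m=k+1$ and $l=k$, gives
$$\dim A(V_M)\ge\frac{(k-1)(k+2)}2+\delta+k+1=\frac{k(k+3)}2+\delta.$$

For $M=\mathbb R^n$ we obtain $N\ge n(n+3)/2+\delta$, and $n(n+3)/2=(n+1)(n+2)/2-1$. ∎

**REMARKS**

4.1. The proof uses neither the convexity of $Z_0$ nor any property of $f$ or $\xi$ other than exactness and, for $\delta=1$, totality. So both bounds hold for arbitrary side constraints and objectives, provided that the rows enter as in (1.2).

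4.2. For $n=1$ the first bound is attained: maximize $u$ subject to $x\pm u\in\overline F$ and $u\le1$, with $\xi(x,u)=x$. For $n\ge2$ we do not know whether giving up totality saves one variable.

## 5. SEMIALGEBRAIC TESTS

Nonconvex polynomial constraints can save about half of the variables, but no more.

**PROPOSITION 5.1.** Let $N_0=\lfloor(n+2)^2/4\rfloor$.

(i) Every exact semialgebraic test has at least $N_0$ variables.

(ii) There is an exact total semialgebraic test with $N_0$ variables.

**Proof.** Put $q=\lfloor n^2/4\rfloor$ and $m=n+q$, so that $N_0=m+1$.

(i) Let $k=\lceil n/2\rceil$, so that $k(n-k)=q$. Identify $\mathbb R^q$ with the space of $(n-k)\times k$ matrices $B$, and put $L_B=\{(u,Bu)\mid u\in\mathbb R^k\}$. For $\theta=(p,B,\rho)$ in $\Theta=\mathbb R^n\times\mathbb R^q\times\,]0,+\infty[$, let
$$D_\theta=p+\{v\in L_B\mid\|v\|\le\rho\}.$$
Let $\tau_\theta$ consist of all the strict inequalities that hold on the compact set $D_\theta$. Its solution set is $D_\theta$.

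Suppose that $z$ is optimal for $\tau_\theta$, and that the function $x\mapsto r'\hat x$ vanishes at $\xi(z)$ and is not constant on $D_\theta$. Then
$$z\notin Z_S(r)\cap Z_S(-r).\tag{5.1}$$
Indeed, one of the inequalities $\pm r'\hat x>0$ can be added to $\tau_\theta$ without losing consistency. If (5.1) failed, $z$ would be optimal for the enlarged system, although $\xi(z)$ does not solve it.

By (a) and (c), we can choose $z(\theta)$ optimal for $\tau_\theta$, semialgebraic in $\theta$ and continuous on a dense open semialgebraic set $\Theta_0\subset\Theta$.

*We claim that $z(\theta)$ determines $B$ for $\theta\in\Theta_0$.* Let $\theta\in\Theta_0$ and $r=(a,-b)$, with $a\neq0_n$ and $a'x=b$ on $D_\theta$. For $\varepsilon>0$ we have $z(p\pm\varepsilon a,B,\rho)\in Z_S(\pm r)$. Letting $\varepsilon\to0$, we obtain
$$z(\theta)\in Z_S(r)\cap Z_S(-r).\tag{5.2}$$
Now suppose that $z(\theta_1)=z(\theta_2)=z$, with $\theta_1,\theta_2\in\Theta_0$ and $B_1\ne B_2$. Both discs contain $\xi(z)$. Take $a$ orthogonal to $L_{B_1}$ but not to $L_{B_2}$, and let $b=a'\xi(z)$. Then (5.2) for $\theta_1$ contradicts (5.1) for $\theta_2$. This proves the claim.

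Consequently, $\Phi(z(\theta))=(\xi(z(\theta)),B)$ defines a semialgebraic mapping $\Phi:z(\Theta_0)\to\mathbb R^m$. Consider the set
$$\Gamma=\{(\Phi(z(\theta)),\rho)\mid\theta=(p,B,\rho)\in\Theta_0\}\subset\mathbb R^m\times\,]0,+\infty[.$$
Since $\Theta_0$ is dense and $\|\xi(z(\theta))-p\|\le\rho$, we have $\mathbb R^m\times\{0\}\subset\operatorname{cl}\Gamma$. Take a cell decomposition adapted to $\Gamma$ and $\mathbb R^m\times\{0\}$, and an open cell $\Omega$ of the induced decomposition of $\mathbb R^m$. The band lying directly above $\Omega\times\{0\}$ meets $\Gamma$, so it is contained in $\Gamma$. Thus, for each $w\in\Omega$, we have $(w,\rho)\in\Gamma$ for all small $\rho>0$.

Assume now that $N\le m$. By (b), after shrinking $\Omega$, the fibers $\Phi^{-1}(w)$, $w\in\Omega$, are finite. Each of them therefore contains a point which equals $z(\theta)$ for parameters $\theta\in\Theta_0$ with arbitrarily small $\rho$. This is a first-order condition. By (c), after shrinking $\Omega$ again, we can choose such a point $\zeta(w)$ continuously.

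For $w=(x,B)\in\Omega$, the corresponding discs $D_\theta$ contain $x$ and are arbitrarily small. Hence
$$\zeta(x,B)\in Z_S(r)\quad\text{whenever }r'\hat x>0.$$
Fix $(x,B)\in\Omega$ and $a\in L_B\setminus\{0_n\}$, and let $r=(a,-a'x)$. For small $\varepsilon>0$ we have $\zeta(x\pm\varepsilon a,B)\in Z_S(\pm r)$. In the limit, $\zeta(x,B)\in Z_S(r)\cap Z_S(-r)$. This contradicts (5.1), because $\xi(\zeta(x,B))=x$. Hence $N\ge m+1$.

(ii) Every subspace $L\ne\{0_n\}$ can be written as $\{v\mid v_{I^c}=Bv_I\}$, where $\emptyset\neq I\subset\{1,\dots,n\}$ and the entries of $B$ lie in $[-1,1]$. To see this, choose a maximal minor of largest absolute value in a basis matrix of $L$, and apply Cramer's rule. The matrix $B$ has at most $q$ entries.

Take pairwise disjoint translates $\Pi_I$ of $[-1,1]^q$, one for each non-empty $I$. (If $n=1$, there is only one.) A point $\beta\in\Pi_I$, translated back, supplies the entries of $B$ through its first coordinates. It thus determines a subspace $L(\beta)$, continuously in $\beta$.

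Let $Z_0\subset\mathbb R^n\times\mathbb R\times\mathbb R^q$ consist of the following points $z=(x,\lambda,\beta)$, each representing a set $D(z)$:

- those with $\lambda\ge1$ and $\beta\in\bigcup_I\Pi_I$, representing the closed ball of $x+L(\beta)$ with center $x$ and radius $1/\lambda$;
- those with $\lambda=-1$ and $\beta=0_q$, representing $\{x\}$;
- the origin, representing $\emptyset$.

Put $\xi(z)=x$ and $f(z)=-\dim D(z)$, with $\dim\emptyset=-1$. Let $Z_W(r)=Z_S(r)$ be the set of $z\in Z_0$ such that $r'\hat p\ge0$ for all $p\in D(z)$. These data are semialgebraic and the sets are closed.

A point $z\in Z_0$ is feasible if and only if $D(z)\subset\overline F$. The origin is feasible and $f$ takes finitely many values, so the test is total. If $\overline F\ne\emptyset$, every optimal $z$ has $\dim D(z)=\dim\overline F$, so that $\xi(z)\in\operatorname{rint}\overline F$. Hence the test is exact. ∎

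**REMARK 5.1.** A lower bound requires some hypothesis on the test. Every non-empty closed subset of $\mathbb R^N$ is a continuous image of a closed subset of $\mathbb R$. Pulling back the data of (2.1) along such a mapping onto $Z_0$ gives an exact test with one variable. We do not know whether a quadratic bound holds when $f$ is linear and all the sets are convex, but their dependence on $r$ is unrestricted.

## 6. RANDOM TESTS

The quadratic bounds concern one test that must succeed on all consistent systems. If the test is drawn at random after the system has been fixed, a single segment can replace the $n$ segments of (2.1). For $c\in\mathbb R^n$, consider the linear test in the $2n+1$ variables $(\lambda,y,u)$ given by
$$\text{Inf }-c'u\quad\text{s.t.}\quad a_t'(y\pm u)\ge\lambda b_t,\ t\in T;\quad\lambda\ge1;\quad\|u\|\le1,\tag{6.1}$$
with the Euclidean norm and $\xi=y/\lambda$.

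We use the theorem of Ewald, Larman and Rogers [3]: *the unit vectors parallel to the segments contained in the boundary of a convex body in $\mathbb R^k$, $k\ge2$, form a set of $\sigma$-finite $(k-2)$-dimensional Hausdorff measure.* In particular, they form a null set of the unit sphere.

**PROPOSITION 6.1.** For each consistent $\sigma$, the test (6.1) succeeds on $\sigma$ for Lebesgue almost every $c$.

**Proof.** Let $L$ be the subspace parallel to $\operatorname{aff}\overline F$. Every feasible point has $u\in L$. Conversely, every $u\in L$ with $\|u\|\le1$ occurs in a feasible point: take $y=\lambda x^0$, with $x^0\in\operatorname{rint}\overline F$ and $\lambda$ large. So (6.1) is solvable, and the case $L=\{0_n\}$ is clear.

Otherwise, the orthogonal projection $c_L$ of $c$ on $L$ is nonzero for almost every $c$. Then every optimal solution has $u=c_L/\|c_L\|$. If $x=y/\lambda$ lies in $\operatorname{rbd}\overline F$, so does the whole segment $[x-u/\lambda,\,x+u/\lambda]$.

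The directions of the segments in $\operatorname{rbd}\overline F$ form a null set of the unit sphere of $L$. If $\dim L=1$, there are none. If $\dim L\ge2$, apply the theorem above, in $\operatorname{aff}\overline F$, to the intersections of $\overline F$ with the balls of center $x^0$ and integer radius. For almost every $c$, the vector $c_L/\|c_L\|$ avoids this null set. Every optimal solution then gives $x\in\operatorname{rint}\overline F\subset F$. ∎

**PROPOSITION 6.2.** Suppose that a random linear test with $N$ variables succeeds almost surely on each consistent system. Then $N\ge2n$.

**Proof.** There are countably many systems $\sigma_D$ for which $D$ is a rational point or a segment with rational endpoints. Fix a realization of the test which succeeds on all of them, and use the notation of Section 4.

If $z$ is optimal for such a segment, then $K(z)\ne\{0_{n+1}\}$, since otherwise $z$ would be optimal for both endpoints, by (3.2). The last paragraph of the proof of Proposition 3.1 shows that $V_{\{p\}}$ is attained for all rational $p$, with at most one exception.

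Let $M$ be a line through two rational points. We claim that $V_M$ is attained. Suppose not. Take disjoint segments $D_1,D_2\subset M$ with rational endpoints, and optimal solutions $z^1,z^2$ for them, numbered so that $f(z^2)\le f(z^1)$. Each $K(z^i)$ is then the ray through some $\hat p_i$, with $p_i\in D_i$.

Choose $j_1,j_2\in J$ with $Y_{j_i}(z^i)\neq0_{n+1}$, and put $z(s)=(1-s)z^1+sz^2$ for $s\in[0,1]$. There are $\alpha,\beta>0$ such that
$$Y_{j_1}(z(s))+Y_{j_2}(z(s))=(1-s)\alpha\hat p_1+s\beta\hat p_2.$$
Let $p$ be the endpoint of $D_1$ nearest to $D_2$. As $p\in[p_1,p_2]$, this vector is a positive multiple of $\hat p$ for some $s$.

By convexity, $z(s)\in Z(\operatorname{conv}(D_1\cup D_2))$. Since $V_M$ is not attained, $K(z(s))$ is the ray through $\hat p$. Thus $z(s)\in Z(\{p\})\subset Z(D_1)$, and $f(z(s))\le f(z^1)$. So $z(s)$ is optimal for both $\sigma_{D_1}$ and $\sigma_{\{p\}}$. This gives $p=\xi(z(s))\in\operatorname{rint}D_1$, a contradiction. The claim is proved.

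Proposition 4.1, with $V=V_M$, $l=1$ and $d=0$, now gives $\dim A(V_M)\ge2$. The subspaces $V_M$ of this kind are dense among the two-dimensional subspaces of $\mathbb R^{n+1}$. A second application, with $V=\mathbb R^{n+1}$ and $l=d=2$, gives $N\ge2+2(n-1)=2n$. ∎
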